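\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hx}{\mathcal{H}}
\newcommand{\Lx}{\mathcal{L}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Guaranteed a posteriori error estimates for neural network solutions of elliptic and Stokes problems at a cost polynomial in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an a posteriori error estimator for neural network solutions that is reliable and efficient with any prescribed probability. It needs no mesh, no second network and no saturation assumption. For a tolerance $\eps$ its cost is $\eps^{-2}$ times a polynomial in the dimension and in $\log(1/\eps)$, and the power $\eps^{-2}$ is optimal. The estimator covers stable elliptic systems in divergence form, linear or nonlinear, on domains with an exterior ball condition. For the Laplace equation, and for the no-slip Stokes equations on convex domains, its effectivity index is arbitrarily close to one, and no approximation of the pressure is required. For general elliptic systems we prove that such an effectivity index, and likewise accurate goal oriented estimation, requires exponential cost.
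\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Neural network methods such as the \emph{Deep Ritz} method~\cite{EYu} are meant for problems on which a mesh cannot be afforded. Their training comes with no guarantee, so the accuracy has to be checked afterwards. Minakowski and Richter~\cite{MR} proposed a dual weighted residual estimator~\cite{BR} for this purpose and used it as a stopping criterion for the Laplace and the Stokes problem. They pointed out two limitations: the estimator is not a guaranteed bound, and its finite element adjoint is unavailable in high dimensions. Govoeyi and Richter~\cite{GR} represent the adjoint by a second network, whose own error is unknown. We show how to remove both limitations.

\paragraph{Error control for neural network solutions}
Rigorous estimators have been derived from finite element test spaces~\cite{FR,UBZR} and from verified computing~\cite{GMP,MFDL}. Functional majorants~\cite{Repin} need no mesh, but they are only as sharp as an auxiliary flux, which has to be trained as well. The $L^2$-norm of the strong residual is easy to sample. It is not bounded by the energy error, and it is not defined for ReLU networks. For parabolic equations associated with a diffusion process, a posteriori estimates follow from backward stochastic differential equations~\cite{BS,HL}. We know of no estimator for elliptic systems that is provably reliable and efficient at a cost polynomial in the dimension.

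\paragraph{Random walks in high dimensions}
Our basic tool is Muller's walk on spheres~\cite{Muller}, which avoids the curse of dimensionality for scalar equations~\cite{GH,Beznea,KK}. For systems, the mean value formulas have matrix weights, and products of these weights can grow along the walk. Special constructions exist for the Lam\'e equations~\cite{SSL}. The stochastic representations of wall-bounded flow in~\cite{CI,Qian} involve the unknown boundary vorticity.

\paragraph{Results}
For an error quantity $E$ we compute a random number $\eta$ such that
\begin{equation}\label{cert}
(1-\theta)E-\eps\le\eta\le(1+\theta)E+\eps\quad\text{with probability at least }1-\gamma .
\end{equation}
The expected cost is
\begin{equation}\label{cost}
Q\,\theta^{-2}\eps^{-2}\log(1/\gamma),
\end{equation}
where $Q$ is polynomial in the dimension $d$, in a shape parameter of the domain and in logarithmic factors. The network enters only through its values and first derivatives.
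\begin{itemize}
\item The $H^{-1}$-norm of a weak residual can be taken as $E$ (Theorem~\ref{thm:lap}). This gives two-sided bounds for stable elliptic systems, with constants that depend only on the condition number (Theorem~\ref{thm:sys}).
\item For the Laplace equation, and for the Stokes equations on any convex domain, the true energy error can be taken as $E$. Errors in goal functionals are obtained at the same cost (Theorems~\ref{thm:lap} and~\ref{thm:stokes}).
\item The power $\eps^{-2}$ cannot be improved (Theorem~\ref{thm:low1}). For certain symmetric elliptic systems with polynomial condition number, determining the energy error or a goal error to within $4\%$ needs $2^{\Omega(d)}$ evaluations (Theorem~\ref{thm:low2}).
\end{itemize}
Two-sided error control therefore remains tractable on problems where even a functional of the solution is intractable.

\paragraph{Outline of the article}
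Section~\ref{sec:walk} constructs random samples of the solution and its gradient, first for the Laplace and then for the Stokes problem. Section~\ref{sec:est} turns them into error estimators and a stopping criterion. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{Random walk approximations}\label{sec:walk}

\subsection{Setting}

Let $d\ge2$, let $\Omega\subset B_1(0)\subset\R^d$ be a domain and let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. For $0<r\le1$ we call $\Omega$ \emph{$r$-regular} if every boundary point is touched by an exterior ball of radius $r$ and
\begin{equation}\label{layer}
|\{x\in\Omega:\delta(x)<t\}|\le \frac{d\,t}{r}\,|\Omega|\qquad\text{for all }t>0 .
\end{equation}
A convex domain containing $B_r(0)$ is $r$-regular, since $\delta\ge t$ on $(1-t/r)\Omega$. By the tube formula, so is a domain with interior and exterior balls of radius $r$.

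The inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ of $L^2(\Omega)$ refer to the normalized measure $\mathrm{d}x/|\Omega|$. Functions take values in $\R^c$, and $|\cdot|$ is the Euclidean or Frobenius norm. We set $\|w\|_1^2=\|w\|^2+\|\nabla w\|^2$ and denote by $\|\cdot\|_{-1}$ the norm dual to $\|\nabla\cdot\|$ on $H^1_0(\Omega)$. On this space $\|w\|\le\|\nabla w\|$. The inverse of $-\Delta:H^1_0\to H^{-1}$ is called $G$.

The data and the network, including its gradient, are assumed to be bounded by $1$. For a bound $M$ one replaces $\eps$ by $\eps/M$ in~\eqref{cost}. For fluxes $F$ we use the modulus
\[
\omega_F(s)=\sup_{|y|\le s}\big\|\big(F(\cdot+y)-F\big)1_{\{\delta>|y|\}}\big\|
\]
and the condition
\begin{equation}\label{mod}
\omega_F(s)\le\Lambda\sqrt s\qquad(0<s\le1),\qquad\Lambda\ge2 .
\end{equation}
Only $\log\Lambda$ will enter the cost. Lipschitz functions satisfy~\eqref{mod}. So does the gradient of a ReLU network with $n$ neurons, with $\log\Lambda=O(n+d\log(2d/r))$. Indeed, a line meets each of the at most $2^n$ activation regions in an interval, and $\Omega$ contains a ball of radius $r/(2d)$ by~\eqref{layer}.

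We count one unit of cost for each of the following:
\begin{itemize}
\item an arithmetic operation, an elementary function, or a uniform or normal random number;
\item a uniform point in $\Omega$, as is also needed for training;
\item a closest point on $\partial\Omega$ to a given $x\in\R^d$, together with the test $x\in\Omega$;
\item a point evaluation of the data, of the network or of its gradient.
\end{itemize}
By $C$ we denote absolute constants. By $Q$ we denote numbers bounded by an absolute polynomial in $d$, $c$, $1/r$, $\log(1/\eps)$ and $\log\Lambda$. Both may change from line to line.

A \emph{sampler for $g\in L^2(\Omega)$ with bias $\eps$} is a procedure of cost $Q$ that returns for $x\in\Omega$ a random vector $Z(x)$ with
\[
\|\E Z-g\|\le\eps,\qquad |\E Z(x)|\le Q,\qquad \E|Z(x)|^2\le V(x),
\]
where $V$ is an explicit function whose mean over $\Omega$ is at most $Q$. Different calls are independent.

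\subsection{Random walk approximation of the Laplace problem}

We use the walk $X_0=x$, $X_{k+1}=X_k+\frac12\delta(X_k)\xi_k$, where the $\xi_k$ are independent uniform unit vectors. Its geometric convergence is classical, see~\cite{Beznea} and the references there. We need the following form.

\begin{lemma}[Distance to the boundary]\label{lem:walk}
Let $\Omega$ be $r$-regular, $L=12d/r$ and $m_0=400dL^2$. Then
\[
\E\,\delta(X_k)\le\min\big\{L\delta(x),\ \sqrt L\,e^{-k/m_0}\big\}.
\]
\end{lemma}

\begin{proof}
On $[0,2]$ let $b(t)=12\big(1-(1+t/r)^{-d}\big)-(r+t)^2+r^2$. This function is concave with $b(0)=0$, $b(2)\ge2$ and $|b'|\le L$. Hence $t\le b(t)\le Lt$. Concavity also gives $b+2|b'|\ge2$, so at each point $b\ge1$ or $|b'|\ge\frac12$.

For the centre $z$ of a touching exterior ball put $b_z(y)=b(|y-z|-r)$. In $\Omega$ we have $\Delta b_z\le-2d$ and therefore
\[
\Delta\sqrt{b_z}\le-\big(d\,b_z+\tfrac14|\nabla b_z|^2\big)b_z^{-3/2}\le-\tfrac1{16}b_z^{-3/2}.
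\]
The function $\Psi=\min_zb_z$ satisfies $\delta\le\Psi\le L\delta$. Choose $z$ with $b_z(x)=\Psi(x)$. Then $\E\Psi(X_1)\le\E b_z(X_1)\le\Psi(x)$, and iteration gives the first bound. With $\delta=\delta(x)$ we have $b_z\le2L\delta$ on $B_{\delta/2}(x)$, so
\[
\E\sqrt{\Psi(X_1)}\le\sqrt{\Psi(x)}-\frac{(\delta/2)^2}{2d}\cdot\frac{(2L\delta)^{-3/2}}{16}\le\Big(1-\frac1{m_0}\Big)\sqrt{\Psi(x)}.
\]
The second bound follows from $\delta\le\sqrt\delta\le\sqrt\Psi\le\sqrt L$.
\end{proof}

We write $e_m=\sum_{k\ge m}\sqrt Le^{-k/m_0}$. Any bound $e_m\le a<1$ is reached with $m=O(m_0\log(m_0/a))$ steps.

\begin{lemma}[Samples of the solution and its gradient]\label{lem:poisson}
Let $\Omega$ be $r$-regular, $|f|,|F|\le1$, $w=G(f+\div F)$ and $\eps,s_0\in(0,\frac12)$. Then $w$ and $\nabla w$ have samplers with bias $\eps+C\omega_F(s_0)$, where $Q$ depends on $\log(1/s_0)$ in place of $\log\Lambda$. This remains true if every evaluation of $F$ is replaced by a fresh random matrix of norm at most $1$ and mean $F$.
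\end{lemma}

\begin{proof}
\emph{Values.} The function $w$ is continuous on $\bar\Omega$ and vanishes on $\partial\Omega$~\cite[Section 8.10]{GT}. Let $U$, $Y$ and $\xi$ be independent and uniform in $(0,1)$, in the unit ball and on the unit sphere. With $R=\delta(x)/2$, Green's formula on $B_R(x)$ reads
\begin{equation}\label{score}
w(x)=\E w(x+R\xi)+\E\sigma(x),\quad
\sigma(x)=\frac{R^2U}{d}f(x+RUY)+R\,F(x+RU\xi)\xi .
\end{equation}
It extends from smooth to bounded data by mollification, because the Green function and its gradient are integrable. Since $|\sigma(x)|\le\delta(x)$, Lemma~\ref{lem:walk} gives $w(x)=\sum_k\E\sigma(X_k)$. Splitting the sum at $k\approx m_0\log(1/\delta(x))$ yields
\begin{equation}\label{wbound}
|w|\le CLm_0\,\delta\log(e/\delta).
\end{equation}
The truncated sum $W(x)=\sum_{k<m}\sigma(X_k)$ satisfies
\begin{equation}\label{W}
|W|\le m,\quad\E|W|\le mL\delta,\quad\E|W|^2\le m^2L\delta,\quad|\E W-w|\le e_m .
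\end{equation}
It is the sampler for $w$.

\emph{Gradients.} Fix $\tau\le\frac12$ and $s\le\min\{\tau/4,s_0\}$. For $\delta(x)<\tau$ put $Z(x)=0$. Otherwise we sample the mean of $\nabla w$ over $B_s(x)$. As in~\cite{SC}, the mean over the larger ball $B_R(x)$ equals $\frac dR\E[w(x+R\xi)\otimes\xi]$. To pass from $R$ to $s$, set
\[
\pi_s(y)=\frac{\max\{|y|,s\}^{-d}}{|B_1|},\qquad
\Gamma(y)=\frac yd\Big(\pi_s(y)-\frac1{|B_R|}\Big)\quad(|y|\le R),
\]
and $\Gamma=0$ elsewhere. This is a Lipschitz gradient field with $\div\Gamma=1_{B_s}/|B_s|-1_{B_R}/|B_R|$. Placing the origin at $x$, the difference of the two means of $\partial_iw$ is therefore
\[
\int\partial_iw\,\div\Gamma\dd y=\int\nabla w\,\nabla\Gamma_i\dd y=\int\big(f\,\Gamma_i-F\,\nabla\Gamma_i\big)\dd y .
\]
Both $|\Gamma|$ and the operator norm of $\nabla\Gamma$ are at most $\pi_s$, and $\int_{B_R}\pi_s=1+d\log(R/s)$. One point drawn with density proportional to $\pi_s$ thus gives an unbiased sample $Z_0(x)$ of the difference with $|Z_0|\le2+2d\log(1/s)$. Define
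\[
Z(x)=\frac dR\,W(x+R\xi)\otimes\xi+Z_0(x).
\]
Suppose that $m$ and $\log(1/s)$ are at most $Q$. Since $\delta(x+R\xi)\le3R$, the bounds~\eqref{W} give $|\E Z|\le Q$ and $\E|Z|^2\le V:=Q\delta^{-1}1_{\{\delta\ge\tau\}}$. By~\eqref{layer} the mean of $V$ is at most $Q(1+\frac dr\log\frac1\tau)$.

\emph{Bias.} If $-\Delta u=\tilde f+\div\tilde F$ and $\zeta^2u$ is an admissible test function, then
\begin{equation}\label{cacc}
\|\zeta\nabla u\|^2\le C\big(\||u||\nabla\zeta|\|^2+\|\zeta\tilde F\|^2+\|\zeta\tilde f\|\,\|\zeta u\|\big).
\end{equation}
First take $u=w$ and $\zeta=\min\{1,(2-\delta/\tau)_+\}$. By~\eqref{wbound} and~\eqref{layer}, the norm of $\nabla w$ on $\{\delta<\tau\}$ is at most $CL^2m_0\sqrt\tau\log(e/\tau)$.

Next extend $w$ by zero and take $u=w(\cdot+y)-w$ with $|y|\le s$, and $\zeta=\min\{1,(2\delta/\tau-1)_+\}$. Here $\|u\|\le s\|\nabla w\|\le2s$. By~\eqref{cacc}, averaging over $B_s$ changes $\nabla w$ on $\{\delta\ge\tau\}$ by at most $C(s/\tau+\omega_F(s)+\sqrt s)$ in norm. Adding the truncation error, we get
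\[
\|\E Z-\nabla w\|\le C\Big(L^2m_0\sqrt\tau\log\frac e\tau+\frac s\tau+\sqrt s+\omega_F(s_0)+\frac{d\,e_m}\tau\Big).
\]
We choose $\tau$, then $s$, then $m$, so that the terms other than $C\omega_F(s_0)$ sum to at most $\eps$. This is possible with $\log(1/\tau)$, $\log(1/s)$ and $m$ at most $Q$.

Finally, $W$ and $Z$ are affine in the values of $F$, and the moment bounds only used $|F|\le1$. This proves the last assertion.
\end{proof}

\subsection{Random walk approximation of the Stokes equations}

In this subsection $\Omega$ is convex with $B_r(0)\subset\Omega\subset B_1(0)$. Let $(v,p)\in H^1_0(\Omega)^d\times L^2(\Omega)$ solve
\begin{equation}\label{stokes}
-\Delta v+\nabla p=f,\qquad\div v=0 .
\end{equation}
We assume that $f\in C^1(\bar\Omega)^d$ with $|f|,|\div f|\le1$, and that $f$ and $\div f$ can be evaluated. Since $v=G(f+\div(-pI))$, Lemma~\ref{lem:poisson} applies once the pressure can be sampled.

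Reducing the problem to a harmonic pressure is a classical device~\cite{GP,Crouzeix}. Put
\[
p_0=-G\div f,\qquad u_0=G(f-\nabla p_0),\qquad q=-\div u_0,\qquad S=-\div G\nabla .
\]
Then $h=p-p_0$ is harmonic, and we fix the constant in $p$ so that $h$ has mean zero. The constraint $\div v=0$ becomes $Sh=q$. The operator $S$ is self-adjoint on $L^2(\Omega)$ with $(S\phi,\phi)=\|\nabla\phi\|_{-1}^2\le\|\phi\|^2$, and it preserves the harmonic functions of mean zero. As $\nabla p_0$ is the orthogonal projection of $f$ onto $\nabla H^1_0$, we have $\|q\|\le\|\nabla u_0\|\le1$.

We need an inf-sup constant with explicit dependence on $d$. The proof passes through a weighted Poincar\'e inequality of Boas--Straube type~\cite{BoasStraube}.

\begin{lemma}[Inf-sup constant]\label{lem:infsup}
Let $\beta^2=r^2/(128(d+1)^3)$. Every harmonic $\phi\in L^2(\Omega)$ of mean zero satisfies $\beta\|\phi\|\le\|\nabla\phi\|_{-1}$.
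\end{lemma}

\begin{proof}
For harmonic $g$ and compactly supported Lipschitz $\chi$ one has $\|\nabla(\chi g)\|=\|g\nabla\chi\|$. With $g=\partial_i\phi$, $\chi=\zeta^2$ and $\zeta=(\delta-t)_+$ this gives
\[
\|\zeta\nabla\phi\|^2\le\|\nabla\phi\|_{-1}\|\nabla(\zeta^2\nabla\phi)\|\le2\|\nabla\phi\|_{-1}\|\zeta\nabla\phi\| .
\]
Letting $t\to0$ we get $\|\delta\nabla\phi\|\le2\|\nabla\phi\|_{-1}$.

Let $1-\nu$ be the Minkowski functional of $\Omega$. Then $r\nu\le\delta$ and $\div(\nu x)=(d+1)\nu-1$. Let $g$ be $\phi$ minus its mean over the convex set $\Omega'=\{\nu>1/(2d+2)\}$. Integrating $\div((\nu-t)_+g^2x)$ and letting $t\to0$ gives
\begin{align*}
\|g\|^2&=(d+1)(\nu g,g)+2(g,\nu\,x\cdot\nabla\phi)\\
&\le\tfrac34\|g\|^2+(d+1)\|g1_{\Omega'}\|^2+4\|\nu\nabla\phi\|^2 .
\end{align*}
The Poincar\'e constant of a convex set is at most its diameter divided by $\pi$~\cite{PW}. Hence $\|g1_{\Omega'}\|\le(2d+2)\|\nu\nabla\phi\|$, and
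\[
\|\phi\|^2\le\|g\|^2\le32(d+1)^3r^{-2}\|\delta\nabla\phi\|^2\le\beta^{-2}\|\nabla\phi\|_{-1}^2 .\qedhere
\]
\end{proof}

The Uzawa iterates $h_0=0$, $h_{i+1}=q+(I-S)h_i$ therefore satisfy
\begin{equation}\label{uzawa}
\|h-h_k\|=\|(I-S)^kh\|\le\beta^{-2}e^{-k\beta^2}.
\end{equation}
Nesting Lemma~\ref{lem:poisson} $k$ times would multiply the variance at each step. We show instead that $I-S$ acts on boundary values as a Markov operator.

\paragraph{A Markov chain for the pressure}
In Lemmas~\ref{lem:quot}--\ref{lem:pressure} we assume that $\Omega$ is \emph{rounded}: it is the sum of a convex set and $B_\rho(0)$, with $\rho\le\frac12$. Then every boundary point has an interior tangent ball of radius $\rho$, and the outer normal $n$ is $1/\rho$-Lipschitz. For $x\in\partial\Omega$ let
\[
\ell(y)=\ell_x(y)=n(x)\cdot(x-y),\qquad x_t=x-t\,n(x),\qquad\partial_xu=\lim_{t\downarrow0}\frac{u(x_t)}t .
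\]
By convexity, $\delta\le\ell\le2$ in $\Omega$. We write $\Hx$ for harmonic extension from $\partial\Omega$.

\begin{lemma}[Boundary quotients]\label{lem:quot}
Let $u\in C(\bar\Omega)$ with $|u|\le\ell_x$ and $|\Delta u|\le1$ in $\Omega$. Then $\partial_xu$ exists, and $|u(x_t)/t-\partial_xu|\le Cd\sqrt t$ for $t\le(\rho/d)^2$.
\end{lemma}

\begin{proof}
Let $B$ be the interior tangent ball at $x$ of radius $s=\sqrt t$, and let $0<a\le t$. The harmonic function $u_1$ in $B$ with the boundary values of $u$ satisfies $|u-u_1|(x_a)\le as/d$. Poisson's formula gives
\[
\frac{u_1(x_a)}a=\int_{\partial B}\frac u\ell\dd\mu_a,\qquad
\mathrm{d}\mu_a=\frac{(2-a/s)\,\ell(y)}{|\partial B_1|\,|y-x_a|^d}\dd S(y).
\]
Taking $u=\ell$ shows that $\mu_a$ is a probability measure. On $\partial B$ we have $\ell(y)=|y-x|^2/(2s)$ and $|y-x_a|^2=(1-a/s)|y-x|^2+a^2$. Thus $\mu_0$ is finite and $\mu_a\le(1-a/s)^{-d/2}\mu_0$. By dominated convergence $\mu_0$ is a probability measure too, and so
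\[
|\mu_a-\mu_0|(\partial B)\le2\big((1-a/s)^{-d/2}-1\big)\le Cd\sqrt t .
\]
All quotients $u(x_a)/a$ with $a\le t$ therefore lie within $Cd\sqrt t$ of one number. Both claims follow.
\end{proof}

For $\phi\in C(\partial\Omega)$ the maximum principle gives $|\Hx(\ell_x\phi)|\le\|\phi\|_\infty\ell_x$. We may thus define
\[
K\phi(x)=\partial_x\Hx(\ell_x\phi),\qquad K_t\phi(x)=\frac{\Hx(\ell_x\phi)(x_t)}t .
\]
Both operators are positive, because $\ell_x\ge0$. Both map $1$ to $1$, because $\ell_x$ is harmonic.

\begin{lemma}[Markov representation]\label{lem:markov}
The functions $q$ and $h_i$ are harmonic and continuous on $\bar\Omega$. On $\partial\Omega$ they satisfy
\[
h_{i+1}=q+\tfrac12(I+K)h_i,\qquad q(x)=\partial_xGg_x,\qquad g_x=n(x)\cdot f-\tfrac12\ell_x\div f .
\]
Moreover $|g_x|\le2$, $|Gg_x|\le2\ell_x$ and $|h_i|\le2i$.
\end{lemma}

\begin{proof}
On a $C^{1,1}$ domain, $G(\tilde f+\div\tilde F)\in C^{1,1/2}(\bar\Omega)$ for bounded $\tilde f$ and $\tilde F\in C^{1/2}(\bar\Omega)$~\cite[Theorem 8.34]{GT}. Hence $p_0,u_0\in C^{1,1/2}(\bar\Omega)$, and by induction $q,h_i\in C^{1/2}(\bar\Omega)$.

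Fix $x\in\partial\Omega$ and $n=n(x)$. A $C^1$ field $w$ that vanishes on $\partial\Omega$ satisfies $-\div w(x)=\partial_x(n\cdot w)$. For $w=G\nabla h_i$ we have $\Delta(\ell h_i)=-2n\cdot\nabla h_i=2\Delta(n\cdot w)$, so
\[
2\,n\cdot w=\ell h_i-\Hx(\ell h_i).
\]
Applying $\partial_x$ gives $2Sh_i(x)=h_i(x)-Kh_i(x)$, which is the recursion.

In the same way, $n\cdot u_0+\frac12\ell p_0$ vanishes on $\partial\Omega$ and has Laplacian $-g_x$, so it equals $Gg_x$. Since $\partial_x(\ell p_0)=p_0(x)=0$, we get $q(x)=\partial_xGg_x$. Finally $|g_x|\le2$, and comparison with $\ell(2-\ell)$ gives $|Gg_x|\le2\ell$. Hence $|q|\le2$ and $|h_i|\le2i$.
\end{proof}

Thus $h_k$ is the expected sum of $q$ along $k$ steps of a Markov chain on the boundary. To simulate one step we apply Doob's transform with the function $\ell_x$ to the walk on spheres.

\begin{lemma}[Samples of the pressure]\label{lem:pressure}
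Let $k$ and $\log(1/\rho)$ be at most $Q$. At cost $Q$ one can generate, for each $y\in\Omega$, a random number $\hat p(y)$ with $|\hat p|\le Q$ and $|\E\hat p-p_0-h_k|\le\eps$.
\end{lemma}

\begin{proof}
\emph{Replacing limits by quotients.} Let $t\le(\rho/d)^2$ and $q_t(x)=Gg_x(x_t)/t$. On $\partial\Omega$ define $h_0^t=0$ and $h^t_{i+1}=q_t+\frac12(I+K_t)h_i^t$. Then $|h_i^t|\le2i$. As $K_t$ is a contraction in the maximum norm, Lemmas~\ref{lem:quot} and~\ref{lem:markov} give
\begin{equation}\label{ht}
\|h_k-h_k^t\|_\infty\le Ck^2d\sqrt t .
\end{equation}
The maps $x\mapsto\ell_x$ and $x\mapsto g_x$ are $3/\rho$-Lipschitz in the maximum norm. The map $x\mapsto x_t$ is $2$-Lipschitz and takes values in the convex set $\{\delta\ge t\}$, on which $|\nabla u|\le d\|u\|_\infty/t+t\|\Delta u\|_\infty$. It follows that $\Lip(K_t\phi)\le Cdt^{-2}\|\phi\|_\infty$ and $\Lip(q_t)\le Cdt^{-2}$. By the recursion,
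\begin{equation}\label{lip}
\Lip(h_i^t)\le Cdk\,t^{-2}\qquad(i\le k).
\end{equation}

\emph{One step of the chain.} Let $\Pi y$ be the closest boundary point if $\delta(y)<\rho$, and a fixed boundary point otherwise. Then $|\Pi y-y|\le2\delta(y)/\rho$. By Lemma~\ref{lem:walk} the plain walk converges to some $X_\infty\in\partial\Omega$, and
\begin{equation}\label{exit}
\E|X_\infty-X_m|\le e_m,\qquad\E|X_\infty-\Pi X_m|\le3e_m/\rho .
\end{equation}
Also $\E\phi(X_\infty)=\Hx\phi(X_0)$ for continuous $\phi$.

Given $x\in\partial\Omega$, start a \emph{tilted} walk at $X_0=x_t$, in which $\xi_j$ has the density
\[
\frac{\ell(X_{j+1})}{\ell(X_j)}=1-\frac{\delta(X_j)}{2\ell(X_j)}\,n(x)\cdot\xi_j
\]
with respect to the uniform law. To sample it, keep a uniform vector with probability equal to half this density, and reverse its sign otherwise. The first $j$ steps have density $\ell(X_j)/t$ with respect to the plain walk. After $m$ steps we return the point $\Pi X_m$ and the score
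\[
\hat q(x)=\sum_{j<m}\frac{\sigma(X_j)}{\ell(X_j)},
\]
where $\sigma$ is formed as in~\eqref{score} with source $g_x$ and $F=0$. Since $|\sigma|\le\delta\le\ell$, we have $|\hat q|\le m$. This bound contains no factor $1/t$.

Let $\bar q$ be the mean of $\hat q$ and $\hat K$ the transition operator of the returned point. In terms of the plain walk,
\[
\bar q(x)=\frac1t\sum_{j<m}\E\sigma(X_j),\qquad\hat K\phi(x)=\frac1t\,\E\big[\ell(X_m)\phi(\Pi X_m)\big].
\]
By~\eqref{W} and~\eqref{exit},
\begin{equation}\label{step}
|\bar q-q_t|\le\frac{e_m}t,\qquad|\hat K\phi-K_t\phi|\le C\big(\|\phi\|_\infty+\Lip\phi\big)\frac{e_m}{\rho t}.
\end{equation}

\emph{The sample.} Run $m$ steps of the plain walk from $y$. Let $W$ be its score for the source $-\div f$, so that $|\E W-p_0(y)|\le e_m$, and put $Y_0=\Pi X_m$. For $i<k$ run a tilted walk from $Y_i$. A fair coin decides whether $Y_{i+1}$ is the returned point or $Y_i$. Set
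\[
\hat p(y)=W+\sum_{i<k}\hat q(Y_i),\qquad\text{so that}\quad|\hat p|\le(k+1)m .
\]
Given $Y_0$, the mean of the sum is $\hat h_k(Y_0)$, where $\hat h_0=0$ and $\hat h_{i+1}=\bar q+\frac12(I+\hat K)\hat h_i$. The operator $\hat K$ is a contraction, so~\eqref{lip} and~\eqref{step} give $\|\hat h_k-h_k^t\|_\infty\le Cdk^2e_m/(\rho t^3)$. By~\eqref{lip} and~\eqref{exit} the same bound holds for $|\E h_k^t(Y_0)-\Hx h_k^t(y)|$. With~\eqref{ht} we obtain
\[
|\E\hat p-p_0-h_k|\le Cdk^2\Big(\sqrt t+\frac{e_m}{\rho t^3}\Big).
\]
Choosing first $t$ and then $m\le Q$ finishes the proof.
\end{proof}

\begin{lemma}[Samples of the velocity]\label{lem:velocity}
On every convex $\Omega$ with $B_r(0)\subset\Omega\subset B_1(0)$ and for every $\eps\in(0,\frac12)$, the velocity $v$ in~\eqref{stokes} and its gradient have samplers with bias $\eps$.
\end{lemma}

\begin{proof}
It suffices to reach the bias $C\eps$. First let $\Omega$ be rounded with $\log(1/\rho)\le Q$. By~\eqref{uzawa}, $\|h-h_k\|\le\eps$ for some $k\le Q$. Take $\hat p$ from Lemma~\ref{lem:pressure} with accuracy $\eps/\sqrt d$, and put $F=-(\E\hat p)I$ and $w=G(f+\div F)$. Then
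\[
\|v-w\|\le\|\nabla(v-w)\|\le\|p-\E\hat p\|\le2\eps .
\]
We have $\omega_{p_0}(s)\le s$, $|h_k|\le2k$ and $|\nabla h_k|\le2kd/\delta$. Treating $\{\delta<2\sqrt s\}$ and its complement separately gives $\omega_{h_k}(s)\le Qs^{1/4}$. Hence $\omega_F(s_0)\le3\eps$ for some $s_0$ with $\log(1/s_0)\le Q$.

Let $1\le M\le Q$ be a bound for $|\hat pI|$. Lemma~\ref{lem:poisson}, applied with accuracy $\eps/M$ to $f/M$ and the random matrices $-\hat pI/M$, gives the samplers after multiplication by $M$.

For general $\Omega$ let $\rho=r\eps^2$, $\lambda=1-\eps^2$ and $\Omega_\rho=\lambda\Omega+B_\rho(0)$. This domain is rounded, and $B_r(0)\subset\Omega_\rho\subset\Omega$. Its distance function is $\rho$ plus the signed distance to $\partial(\lambda\Omega)$, counted positive inside. So $\delta$ and $\Pi$ for $\Omega_\rho$ are obtained from one query for $\Omega$.

Let $v_\rho$ be the Stokes velocity on $\Omega_\rho$, and extend $v$ and $v_\rho$ by zero. The field $\tilde v=v(\cdot/\lambda)$ is divergence free and supported in $\Omega_\rho$. It satisfies $\|\nabla\tilde v\|\le\|\nabla v\|\le1$ and $\|v-\tilde v\|\le\lambda^{-1}-1$. With $\mathcal E(\phi)=\frac12\|\nabla\phi\|^2-(f,\phi)$ we get
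\[
\tfrac12\|\nabla(v-v_\rho)\|^2=\mathcal E(v_\rho)-\mathcal E(v)\le\mathcal E(\tilde v)-\mathcal E(v)\le(f,v-\tilde v)\le2\eps^2 .
\]
The samplers on $\Omega_\rho$, extended by zero, therefore have bias $C\eps$ on $\Omega$.
\end{proof}

\section{A posteriori error estimation}\label{sec:est}

We call a quantity $E\ge0$ \emph{certifiable} if, for all $\eps,\theta,\gamma\in(0,\frac12)$, a number $\eta$ satisfying~\eqref{cert} can be computed at the expected cost~\eqref{cost}.

\subsection{Estimating a norm from samples}

Evaluating the error to accuracy $\eps$ at each of $\eps^{-2}$ points would cost $\eps^{-4}$. This can be avoided. Large pointwise errors may be rare, but they are cheap to detect, while small ones matter only if they occur at many points. This allocation of work goes back to Levin~\cite{Levin}; see~\cite{GHA} for related nested simulation.

\begin{lemma}[Norms and functionals]\label{lem:norm}
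Suppose that $g$ has a sampler with bias $\eps$ for each $\eps\in(0,\frac12)$. Let $g_\N$ and $j$ be functions bounded by $1$ that can be evaluated. Then $\|g-g_\N\|$ is certifiable. The number $(j,g-g_\N)$ can be computed to within $\eps$, with probability $1-\gamma$, at cost $Q\eps^{-2}\log(1/\gamma)$.
\end{lemma}

\begin{proof}
It suffices to reach accuracy $C\eps$ with probability $\frac34$, and then to take the median of $O(\log(1/\gamma))$ runs. For the functional we average $j(x)\cdot(Z(x)-g_\N(x))$ over uniform points $x$. Its second moment is at most $Q$, so Chebyshev's inequality applies.

For the norm let $a(x)=|\E Z(x)-g_\N(x)|$. Then $\|a\|$ differs from $\|g-g_\N\|$ by at most $\eps$. Choose $1\le A\le Q$ such that $a\le A$ and the mean of $V$ is at most $A^2$. Put $A_l=2^{-l}A$, and let $l_*$ be the first index with $A_{l_*}\le\eps/2$. For $l<l_*$ define
\[
\phi_l(t)=\min\{t,A_l\}^2-\min\{t,A_{l+1}\}^2,\qquad N_l=\lceil64A_l^2/\eps^2\rceil .
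\]
Draw independent uniform points $x_{li}$, $1\le i\le N_l$. At each of them compute $\hat a_{li}$ as the median of $C\log(A/\eps)$ copies of $|\bar Z-g_\N(x_{li})|$, where $\bar Z$ averages $1+\lceil16V(x_{li})/(\theta A_{l+1})^2\rceil$ samples. By Chebyshev's inequality and a union bound, with probability at least $\frac78$,
\begin{equation}\label{pointwise}
|\hat a_{li}-a(x_{li})|\le\tfrac\theta2A_{l+1}\qquad\text{for all }l,i .
\end{equation}
The estimator is
\[
\eta^2=\sum_{l<l_*}\frac1{N_l}\sum_{i=1}^{N_l}\phi_l(\hat a_{li}).
\]
Each level uses $O(A^2\theta^{-2}\eps^{-2}\log(A/\eps))$ samples on average, which gives~\eqref{cost}.

Let $\lambda=1-\theta/2$. Define $T_-$ and $T_+$ like $\eta^2$, with $\hat a_{li}$ replaced by $\lambda a(x_{li})$ and $a(x_{li})/\lambda$. The function $\phi_l$ is nondecreasing and vanishes on $[0,A_{l+1}]$. Hence~\eqref{pointwise} implies $T_-\le\eta^2\le T_+$. The sum over $l$ telescopes, so
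\[
\E T_-\ge\lambda^2\|a\|^2-\eps^2/4,\qquad\E T_+\le\lambda^{-2}\|a\|^2 .
\]
From $0\le\phi_l\le A_l^2$ we get $\operatorname{Var}T_\pm\le\frac{\eps^2}{64}\E T_\pm$, and thus $\E\big(\sqrt{T_\pm}-\sqrt{\E T_\pm}\big)^2\le\eps^2/64$. With probability at least $\frac78$, both deviations are at most $\eps/2$. Together with~\eqref{pointwise} this gives $\lambda\|a\|-\eps\le\eta\le\lambda^{-1}\|a\|+\eps$ with probability at least $\frac34$. Since $\lambda^{-1}\le1+\theta$, the proof is complete.
\end{proof}

\subsection{The network error for the Laplace equation and for elliptic systems}

We consider goal functionals $J(\phi)=(j_0,\phi)+(j_1,\nabla\phi)$ with $|j_0|,|j_1|\le1$. The networks need not satisfy the boundary condition.

\begin{theorem}[Laplace equation and weak residuals]\label{thm:lap}
Let $\Omega$ be $r$-regular. Let $f$, $F$, $u_\N$ and $\nabla u_\N$ be bounded by $1$, let $F$ satisfy~\eqref{mod}, and let $u\in H^1_0(\Omega)^c$ solve $-\Delta u=f+\div F$. Then
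\[
\|\nabla(u-u_\N)\|,\qquad\|u-u_\N\|\qquad\text{and}\qquad\|f+\div F\|_{-1}
\]
are certifiable. The error $J(u-u_\N)$ can be computed to within $\eps$, with probability $1-\gamma$, at cost $Q\eps^{-2}\log(1/\gamma)$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:poisson} for $s_0=(\eps/\Lambda)^2$ with Lemma~\ref{lem:norm}. The third quantity is the first one for $u_\N=0$.
\end{proof}

Now let $\A(\phi)=-\div A(x,\phi,\nabla\phi)+A_0(x,\phi,\nabla\phi)$ map $H^1(\Omega)^c$ to $H^{-1}(\Omega)^c$. We assume that $\A$ is Lipschitz continuous and stable. After scaling this means
\begin{equation}\label{stable}
\begin{aligned}
\|\A(\phi)-\A(\psi)\|_{-1}&\le\|\phi-\psi\|_1&&\text{for }\phi,\psi\in H^1(\Omega)^c,\\
\|\phi-\psi\|_1&\le\kappa\|\A(\phi)-\A(\psi)\|_{-1}&&\text{for }\phi,\psi\in H^1_0(\Omega)^c .
\end{aligned}
\end{equation}
No symmetry, maximum principle or stochastic representation of $\A$ is required.

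\begin{theorem}[Elliptic systems]\label{thm:sys}
Let $\Omega$ be $r$-regular, let~\eqref{stable} hold, and let $u\in H^1_0(\Omega)^c$ solve $\A(u)=0$. Suppose that $u_\N$, $\nabla u_\N$, $A(\cdot,u_\N,\nabla u_\N)$ and $A_0(\cdot,u_\N,\nabla u_\N)$ are bounded by $1$, and that the second and third of these satisfy~\eqref{mod}. Then there is a certifiable quantity $E$ with
\[
\tfrac14E\le\|u-u_\N\|_1\le2\kappa E .
\]
The cost does not depend on $\kappa$.
\end{theorem}

\begin{proof}
Let $w=G(-\div\nabla u_\N)$ and $E=\|\A(u_\N)\|_{-1}+\|w-u_\N\|_1$. Theorem~\ref{thm:lap} applies to both terms, so $E$ is certifiable. By~\eqref{stable}, $\|u-w\|_1\le\kappa\|\A(w)\|_{-1}\le\kappa E$. Since $\kappa\ge1$, the upper bound follows.

For the lower bound, $\|\A(u_\N)\|_{-1}\le\|u-u_\N\|_1$. Moreover, $\nabla(u-w)$ is the orthogonal projection of $\nabla(u-u_\N)$ onto $\nabla H^1_0$. Hence $\|u-w\|_1\le\sqrt2\|u-u_\N\|_1$ and $E\le(2+\sqrt2)\|u-u_\N\|_1$.
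\end{proof}

\subsection{The network error for the Stokes equations}

The penalized Deep Ritz method of~\cite{MR} returns a velocity $v_\N$ that is neither divergence free nor zero on the boundary, and it returns no pressure. The next result controls the total error of such a field.

\begin{theorem}[Stokes equations]\label{thm:stokes}
Let $\Omega$ be convex with $B_r(0)\subset\Omega\subset B_1(0)$. Let $v$ solve~\eqref{stokes} with $f\in C^1(\bar\Omega)^d$ and $|f|,|\div f|\le1$. For every field $v_\N$ with $|v_\N|,|\nabla v_\N|\le1$, the errors
\[
\|\nabla(v-v_\N)\|\qquad\text{and}\qquad\|v-v_\N\|
\]
are certifiable. The error $J(v-v_\N)$ can be computed to within $\eps$, with probability $1-\gamma$, at cost $Q\eps^{-2}\log(1/\gamma)$. Here $Q$ is a polynomial in $d$, $1/r$ and $\log(1/\eps)$ only.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:velocity} and~\ref{lem:norm}.
\end{proof}

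Whenever the error $E$ exceeds $\eps/\theta$, the effectivity index $\eta/E$ lies in $[1-2\theta,1+2\theta]$ with probability $1-\gamma$. It depends neither on the inf-sup constant nor on the penalty parameters used in training.

\begin{remark}[Stopping criterion]\normalfont
Let $\mathrm{TOL}\le1$. At the $i$-th check during training, compute $\eta$ from fresh random numbers with $\theta=\frac14$, $\eps=\mathrm{TOL}/8$ and failure probability $\gamma/(i(i+1))$. Stop if $\eta\le\frac58\mathrm{TOL}$. By~\eqref{cert} and a union bound, with probability $1-\gamma$ no network with $E>\mathrm{TOL}$ is ever accepted, and no network with $E\le\frac25\mathrm{TOL}$ is ever rejected. This holds for every training procedure, including one that uses the earlier estimates.
\end{remark}

\section{Lower bounds}\label{sec:low}

We allow all adaptive randomized algorithms that access the right hand side and the network through point evaluations.

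\subsection{Dependence on the tolerance}

\begin{theorem}[Optimality of the rate]\label{thm:low1}
Let $\theta\le\frac12$, $\gamma\le\frac14$ and $\eps\le\frac15$. An algorithm that achieves~\eqref{cert} for the energy error in Theorem~\ref{thm:lap} or~\ref{thm:stokes} needs, in the worst case, an expected number of at least $\frac14\lfloor(5\eps)^{-2}\rfloor$ evaluations. This holds on every fixed domain, for $f=0$ and ReLU networks with three neurons.
\end{theorem}

\begin{proof}
With zero data the exact solution is zero. Cut $\Omega$ by hyperplanes $x_1=\text{const}$ into $k=\lfloor(5\eps)^{-2}\rfloor$ slabs of equal volume. Let the first component of the $i$-th network be the hat function of $x_1$ with slopes $\pm1$ on the $i$-th slab, and let the other components vanish. Its error is $k^{-1/2}\ge5\eps$.

The event $\eta\le\eps$ has probability at most $\frac14$ for this network and at least $\frac34$ for the zero network. On the zero network the algorithm must therefore query each closed slab with probability at least $\frac12$. A point lies in at most two closed slabs, and the claim follows.
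\end{proof}

\subsection{Dependence on the equation}

The sharp effectivity of Theorems~\ref{thm:lap} and~\ref{thm:stokes} does not extend to the class of Theorem~\ref{thm:sys}. We use the following result of Aaronson and Ambainis~\cite{AA}. For $\alpha,\alpha':\{0,1\}^n\to\{\pm1\}$ let
\[
\Phi=2^{-3n/2}\sum_{y,z}\alpha'(y)(-1)^{y\cdot z}\alpha(z).
\]
A randomized algorithm that distinguishes $\Phi\ge\frac35$ from $|\Phi|\le\frac1{100}$ with probability $\frac23$ needs $\Omega(2^{n/2}/n)$ values of $\alpha$ and $\alpha'$. We encode $\Phi$ in a boundary value problem by using one coordinate as a clock, in the spirit of the reduction for linear systems in~\cite{HHL}.

\begin{theorem}[General systems]\label{thm:low2}
For each $d\ge2$ there are a box $\Omega\subset B_1(0)$, a symmetric elliptic system with two components and bilinear form $a$, and a family of right hand sides with $|f|\le1$, with the following properties.
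\begin{enumerate}
\item The numbers $1/r$, $\kappa$ and $1/a(u,u)$, where $u$ is the solution, are bounded by a polynomial in $d$.
\item Let $u_\N=0$ and $J=(f,\cdot)$. Computing $a(u-u_\N,u-u_\N)^{1/2}$ or $J(u-u_\N)$ to within $4\%$, with probability $\frac34$, needs in the worst case an expected number of $\Omega(2^{d/2}/d)$ evaluations of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=d-1$ and $T=5n$. We work on $\Omega=(0,3T)\times(0,2)^n$ with coordinates $(t,x)$ and unnormalized integrals. Rescaling to the unit ball changes all constants by polynomial factors.

\emph{States.} Let $\varphi(s)=\min\{1,4ns,4n(1-s)\}$ on $[0,1]$ and $\varphi=0$ elsewhere. For $\alpha:\{0,1\}^n\to\R$ put
\[
\psi[\alpha](x)=\begin{pmatrix}1\\0\end{pmatrix}\sum_z\alpha(z)\prod_{j=1}^n\varphi(x_j-z_j).
\]
These functions form a space $\mathcal S$. For $\alpha$ with values $\pm1$, the squared norm is $N=(2\int\varphi^2)^n\ge2^{n-1}$.

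\emph{The operator.} Let $\mathsf J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\mathsf P=\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$. Set $B(t)=0$ outside $(T,2T)$. On $(T,2T)$, for $j=1,\dots,n$ in turn, let $B(t)$ take each of the values
\[
\tfrac\pi21_{\{x_j>1\}}\mathsf J,\qquad\mathsf P\partial_j,\qquad\tfrac\pi4\mathsf J,\qquad-\mathsf P\partial_j,\qquad-\tfrac\pi21_{\{x_j>1\}}\mathsf J
\]
for one unit of time. The equation $\partial_t\psi=B(t)\psi$ has an orthogonal propagator $\mathcal U(t)$ on $L^2(\R^n)^2$.

On $\mathcal S$, the first two steps move the bumps with $z_j=1$ into the second component and on top of those with $z_j=0$. The third step maps their coefficients $(\alpha_0,\alpha_1)$ to $(\alpha_0-\alpha_1,\alpha_0+\alpha_1)/\sqrt2$. The last two steps move the bumps back. Hence $\mathcal U(2T)$ maps $\mathcal S$ onto itself. For sign functions $\alpha,\alpha'$ put $\psi_0=\psi[(-1)^{z_1+\dots+z_n}\alpha(z)]$ and $\psi_1=\psi[\alpha']$. Then
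\[
\int\mathcal U(2T)\psi_0\cdot\psi_1\dd x=N\Phi .
\]
For $\psi\in\mathcal S$ and every $t$, each component of $\mathcal U(t)\psi$ is a combination of disjoint translates of one bump inside $[0,2]^n$. Its first derivatives in $t$ and $x$ are thus bounded in $L^2(\R^n)$ by a polynomial in $n$ times the norm of $\psi$.

Let $\Lx=\partial_t-B(t)$ and $a(u,\phi)=(\Lx u,\Lx\phi)+\mu(\nabla u,\nabla\phi)$ with $0<\mu\le1$. Let $\chi(t)=\frac\pi{2T}\sin\frac{\pi t}T$ on $[0,T]$ and $\chi=0$ elsewhere, and put
\[
g=\chi(t)\psi_0-\chi(t-2T)\psi_1,\qquad f=-\partial_tg .
\]
Then $|f|\le1$, and one evaluation of $f$ needs at most one value of $\alpha$ or $\alpha'$.

\emph{The energy.} Since $B=0$ where $g\ne0$, we have $(f,\phi)=(g,\Lx\phi)$ on $H^1_0(\Omega)^2$. The solution of $a(u,\cdot)=(f,\cdot)$ therefore satisfies
\[
J(u)=a(u,u)=\|g\|^2-\min_{\phi\in H^1_0}\big(\|\Lx\phi-g\|^2+\mu\|\nabla\phi\|^2\big),\qquad\|g\|^2=\frac{2N}T\cdot\frac{\pi^2}8 .
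\]
For $\phi\in H^1_0(\Omega)^2$, the function $\mathcal U^{-1}\Lx\phi=\partial_t(\mathcal U^{-1}\phi)$ has zero mean in $t$. The mean of $\mathcal U^{-1}g$ is $\bar g=(\psi_0-\mathcal U(2T)^{-1}\psi_1)/(3T)$. Hence
\[
\|\Lx\phi-g\|^2\ge3T\int|\bar g|^2\dd x=\frac{2N}T\cdot\frac{1-\Phi}3 .
\]
Equality holds for $\phi_*(t)=\mathcal U(t)\int_0^t(\mathcal U^{-1}g-\bar g)\dd t'$. The integrand lies in $\mathcal S$, so $\phi_*\in H^1_0(\Omega)^2$ and $\|\nabla\phi_*\|^2/N$ is bounded by a polynomial in $n$. We can thus choose $1/\mu$ polynomial in $n$, independently of $\alpha$ and $\alpha'$, such that
\[
-\frac1{100}\le\frac T{2N}\,a(u,u)-\Big(\frac{\pi^2}8-\frac{1-\Phi}3\Big)\le0 .
\]
As $|\Omega|=3T2^n\le6TN$, the first claim follows.

The number $\frac T{2N}a(u,u)$ exceeds $1.09$ if $\Phi\ge\frac35$, and it is below $0.91$ if $|\Phi|\le\frac1{100}$. Since $1.09/0.91>(1.04/0.96)^2$, an estimate to within $4\%$ separates the two cases. Stopping the algorithm after twelve times its worst-case expected number of evaluations leaves a success probability of at least $\frac23$. The result of~\cite{AA} now gives the second claim.
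\end{proof}

\section{Conclusion}\label{sec:conc}

A guaranteed stopping criterion of the kind sought in~\cite{MR} exists for both problems studied there, and its cost is polynomial in the dimension. Up to logarithms, its dependence on the tolerance is that of a single Monte Carlo integral. Two-sided bounds of the same cost hold for general stable elliptic systems. For these systems no approximation of the adjoint from point evaluations, by a network or otherwise, can make goal oriented estimation accurate at polynomial cost.

The degree of the polynomial $Q$ is large and has not been optimized, and we make no claim about practical run times. The exterior ball condition excludes reentrant corners. Whether Theorem~\ref{thm:stokes} extends to nonconvex domains remains open, since the positivity of $K$ was derived from convexity.

\end{document}
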